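\documentclass[11pt,titlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\noin}{\noindent}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\textbf}
\newcommand{\pend}{$\square$}
\newcommand{\vs}{\vskip 3mm}
\newcommand{\bh}{\widehat{\bs{\beta}}}
\newcommand{\bz}{\bs{\beta}_0}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}
\title{\LARGE A short proof of the non-asymptotic error bounds for the penalized least trimmed squares in sparse models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
The penalized least trimmed squares (LTS) estimator fits a sparse linear model to the $h$ observations with the smallest squared residuals. Zuo (2025) bounded its prediction and estimation errors in finite samples. His proof passes through a chain of lemmas, with two chi-square tail bounds and a partition of the sample space, and much of it serves to control a remainder that arises because the estimator and the true parameter retain different observations.
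\vs
\noin
This article compares the two on the same observations, so that no remainder arises. The prediction bound then follows from one expansion of a square and one union bound, and the estimation bound takes a few more lines. Both bounds become smaller and hold for sub-Gaussian errors, and the second no longer needs a condition that forces $p<n$.

\bigskip
\noin{\bf Key words and phrases:} penalized least trimmed squares, sparse regression, basic inequality, prediction error, estimation error.

\bigskip
\noin{\bf Running title:} A short proof of the error bounds for the penalized LTS.
\end{abstract}
}

\setcounter{page}{1}

\section{Introduction}

\subsection{The penalized least trimmed squares}
Consider the linear model
\begin{equation}
\bs{Y}=\bs{X}\bz+\bs{e}, \label{model}
\end{equation}
where $\bz\in\R^p$ is unknown, $\bs{e}=(e_1,\cdots,e_n)^\top$ is random, and $\bs{X}$ is a fixed $n\times p$ matrix. Its columns, which may include an intercept column, are normalized so that $\|\bs{x}^{(j)}\|_2^2\leq n$ for $1\leq j\leq p$. Given an integer $h$ with $\lceil n/2\rceil\leq h<n$, the LTS of Rousseeuw (1984) minimizes the sum of the $h$ smallest squared residuals. Alfons et al.\ (2013) (ACG13) added a lasso penalty to this sum, and Kurnaz et al.\ (2018) an elastic net penalty.
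\vs
Let $\D$ consist of the $L=\binom{n}{h}$ diagonal $n\times n$ matrices with $h$ ones and $n-h$ zeros on the diagonal, and put $\|\bs{u}\|_D^2=\bs{u}^\top D\bs{u}$. The $h$ smallest squared entries of $\bs{u}$ add up to $\min_{D\in\D}\|\bs{u}\|_D^2$, so the estimator can be written as follows.
\vs
\noin
\tb{Definition 1.1 Penalized LTS estimator}. For $\lambda_1,\lambda_2\geq0$, let
\[
g(\bs{\beta})=\lambda_1\|\bs{\beta}\|_1+\lambda_2\|\bs{\beta}\|_2^2,\qquad
Q(D,\bs{\beta})=\frac1n\|\bs{Y}-\bs{X}\bs{\beta}\|_D^2+g(\bs{\beta}).
\]
A penalized LTS estimator $\bh$ is any minimizer over $\R^p$ of
\begin{equation}
O_n(\bs{\beta})=\min_{D\in\D}Q(D,\bs{\beta}). \label{objective}
\end{equation}
We write $\Dh$ for any $D$ attaining the minimum in (\ref{objective}) at $\bh$. It marks the $h$ retained observations, ties being broken arbitrarily.

\subsection{Non-asymptotic analysis}
The quantities to be bounded are the estimation error $\|\bh-\bz\|_2^2$ and the prediction error on the retained observations,
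\[
\MSE:=\frac1n\|\bs{X}(\bh-\bz)\|_{\Dh}^2 .
\]
For $\sigma>0$ and $\delta\in(0,1)$, put
\[
q_1=2\sigma\sqrt{\frac{2\log(4pL/\delta)}{n}},\qquad
q_2=2\sqrt{h\log(4L/\delta)}+2\log(4L/\delta).
\]
The main result of Zuo (2025) (Z25), his Theorem 3.1, assumes i.i.d.\ $N(0,\sigma^2)$ errors and $\lambda_1/2=q_1\geq\lambda_2$. With its constant written out, it says that with probability at least $1-\delta$,
\begin{equation}
\MSE\leq 4q_1\|\bz\|_1+2q_1\|\bz\|_1^2+\frac{2\sigma^2q_2}{n}. \label{zuo1}
\end{equation}
His Theorem 3.2, recalled in Section 3.2 below, is a companion bound for the estimation error.
\vs
The proof in Z25 starts from $O_n(\bh)\leq O_n(\bz)$. The two sides retain different observations, which leaves a remainder
\begin{equation}
\frac1n\Big(\|\bs{e}\|^2_{D(\bz)}-\|\bs{e}\|^2_{\Dh}\Big), \label{remainder}
\end{equation}
where $D(\bz)$ marks the observations retained at $\bz$. Z25 bounds (\ref{remainder}) by the upper and lower chi-square inequalities of Laurent and Massart (2000), bounds a linear term by a sub-Gaussian inequality, and assembles the three estimates over $L$ pieces of the sample space.
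\vs
Our observation is that (\ref{remainder}) is never positive, since $D(\bz)$ selects the $h$ smallest $e_i^2$. One may therefore use $\Dh$ on both sides from the start. Of the three estimates only the sub-Gaussian one is left, and we prove it here as well.
\vs
The ingredients of this argument are known. That the estimator is a lasso fit to its own subsample (when $\lambda_2=0$) underlies the algorithm in Section 3 of ACG13, which follows Rousseeuw and Van Driessen (2006). Closest in method are Yang et al.\ (2018), who also evaluate the true parameter with the estimator's own weights on the uncontaminated observations. They assume restricted strong convexity, so their results do not give (\ref{zuo1}), which asks only for normalized columns. Once the subsample is fixed, our steps are the usual ones for the lasso; see Section 6.2 of B\"{u}hlmann and van de Geer (2011) and Chapter 2 of Rigollet and H\"{u}tter (2017) (RH17). The contribution here is to show that the bounds of Z25 need nothing more.
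\vs
Section 2 deals briefly with existence and uniqueness. Section 3 states the error bounds and compares them with those of Z25, and Section 4 concludes. The Appendix contains the proofs of the bounds, which use no result from the papers cited.

\section{Existence and non-uniqueness}
A minimizer of (\ref{objective}) always exists. Indeed, $\D$ is finite and each $Q(D,\cdot)$ attains its minimum: it is a least squares criterion if $\lambda_1=\lambda_2=0$, and it is continuous and coercive otherwise.
\vs
Theorem 2.1 of Z25 also asserts uniqueness for every sample, but this can fail. Take $n=4$ and $h=2$, and fit an intercept and a slope to the four points $(x,y)=(\pm1,\pm a)$, where $a>1/2+\lambda_1+\lambda_2$. Then $O_n(-\bs{\beta})=O_n(\bs{\beta})$, while
\[
O_n\big((1,0)^\top\big)=(a-1)^2/2+\lambda_1+\lambda_2<a^2/2=O_n(\bs{0}).
\]
So $\bh$ and $-\bh$ are distinct minimizers. This does no harm below, where every bound holds simultaneously for all choices of $(\bh,\Dh)$.

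\section{Finite sample error bounds}
\subsection{Prediction error bound}
We make the following assumption, which i.i.d.\ $N(0,\sigma^2)$ errors satisfy.
\vs
\noin
\tb{A0}: The $e_i$ are independent, and $\mathbb{E}\exp(se_i)\leq\exp(s^2\sigma^2/2)$ for all $s\in\R$ and all $i$.
\vs
\noin
\tb{Lemma 3.1} Under \tb{A0}, for any $\delta\in(0,1)$, with probability at least $1-\delta/2$,
\begin{equation}
\MSE\leq q_1\|\bh-\bz\|_1+g(\bz)-g(\bh). \label{basic}
\end{equation}

\noin
\tb{Proof}: Expand $Q(\Dh,\bh)\leq Q(\Dh,\bz)$ and apply a union bound to the linear term; see the Appendix. \hfill\pend
\vs
The triangle inequality turns (\ref{basic}) into the main result.
\vs
\noin
\tb{Theorem 3.1} Assume \tb{A0}, and let $\delta\in(0,1)$, $\lambda_1\geq q_1$ and $\lambda_2\geq0$. With probability at least $1-\delta/2$,
\begin{equation}
\frac1n\|\bs{X}(\bh-\bz)\|_{\Dh}^2\leq(\lambda_1+q_1)\|\bz\|_1+\lambda_2\|\bz\|_2^2. \label{prediction}
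\end{equation}
In particular, (\ref{zuo1}) holds with at least this probability when $\lambda_1/2=q_1\geq\lambda_2$.
\vs
\noin
\tb{Proof}: See the Appendix. \hfill\pend
\vs
\noin
\tb{Remarks 3.1}
\vs
\tb{(i)} Z25 interprets the term $2\sigma^2q_2/n$ in (\ref{zuo1}) as a cost of robustness. This term is absent from (\ref{prediction}), where trimming affects the bound only through the $\log L$ in $q_1$.
\vs
\tb{(ii)} The proof uses only one property of $\bh$ and $\Dh\in\D$, namely $Q(\Dh,\bh)\leq Q(\Dh,\bz)$. The bound therefore also covers the minimizer of $Q(D,\cdot)$ for any data-dependent $D\in\D$, with the error measured on that $D$. Examples are the iterates of the concentration steps of ACG13 applied to $Q$. It likewise covers minimization of $O_n$ over any constraint set containing $\bz$.
\vs
\tb{(iii)} The event on which (\ref{basic}) is proved does not involve $\lambda_1$ or $\lambda_2$, so these may depend on the data, for instance through an estimate of $\sigma$. If $P(\lambda_1<q_1)\leq\delta/2$, then (\ref{prediction}) holds with probability at least $1-\delta$. \hfill\pend

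\subsection{Estimation error bound}
Let $S_0$ be the support of $\bz$ and $s_0=|S_0|$. In this subsection $\lambda_2=0$ and $\lambda:=\lambda_1$.
\vs
\noin
\tb{Definition 3.1 Incoherence} (RH17). For a positive integer $k$, an $n\times p$ matrix $M$ has incoherence $k$ if no entry of $M^\top M/n-\mathbb{I}_{p\times p}$ exceeds $1/(32k)$ in absolute value.
\vs
Theorem 3.2 of Z25 assumes Gaussian errors and that every $D\bs{X}$, $D\in\D$, has incoherence $k\geq\max\{s_0,(p-s_0)/20\}$. The tuning $\lambda=2q_1$ is carried over from the prediction bound; it is not repeated in the statement, but the proof uses it. The conclusion is that with probability at least $1-\delta$,
\begin{equation}
\|\bh-\bz\|_2^2\leq\frac83\,\MSE+\frac{\zeta^2}{6k}, \label{zuo2}
\end{equation}
where $\zeta=4\widehat{\sigma}^2q_2/(n\lambda)$ and $\widehat{\sigma}$ estimates $\sigma$. The term $\zeta$ stems from (\ref{remainder}), so it too disappears.
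\vs
\noin
\tb{Theorem 3.2} Assume \tb{A0}, and let $\delta\in(0,1)$, $\lambda_2=0$ and $\lambda\geq2q_1$. Suppose that $D\bs{X}$ has incoherence $k\geq s_0$ for every $D\in\D$. With probability at least $1-\delta/2$,
\begin{equation}
\|\bh-\bz\|_2^2\leq2\,\MSE\leq16\lambda^2s_0. \label{estimation}
\end{equation}
In particular, (\ref{zuo2}) holds with at least this probability.
\vs
\noin
\tb{Proof}: Lemma 3.1 gives the exact cone condition of the lasso, and the incoherence argument of RH17 then applies; see the Appendix. \hfill\pend
\vs
\noin
\tb{Remarks 3.2}
\vs
\tb{(i)} The hypotheses of Z25 imply $p\leq21k$. For every $\bs{u}\in\R^p$ they then give
\[
\frac1n\|D\bs{X}\bs{u}\|_2^2\geq\|\bs{u}\|_2^2-\frac{\|\bs{u}\|_1^2}{32k}\geq\frac{11}{32}\|\bs{u}\|_2^2 .
\]
So $D\bs{X}$ has rank $p$, which forces $p\leq h<n$.
\vs
\tb{(ii)} The hypotheses of our Theorem 3.2 allow $p>n$. Let $\bs{X}$ have one column of ones and independent symmetric signs elsewhere, and let $n\geq2^{14}k^2\log p$. By Hoeffding's inequality and a union bound over pairs of columns, some realization of $\bs{X}$ has incoherence $2k$. Deleting $n-h\leq n/(64k)$ rows changes each entry of $\bs{X}^\top\bs{X}/n$ by at most $1/(64k)$, so for such $h$ every $D\bs{X}$ has incoherence $k$. \hfill\pend

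\section{Concluding remarks}
The LTS objective is not convex, but it is the minimum of $L$ elastic net objectives, and its minimizer minimizes one of them. The error bounds of Z25 are thus the usual lasso and elastic net bounds with $p$ replaced by $pL$ inside the logarithm.
\vs
Two limitations of Z25 remain. The model contains no gross outliers. Also, although $\log L\leq(n-h)\log n$ is moderate when few observations are trimmed, $\log L$ is of order $n$ when a fixed fraction is trimmed, and then $q_1$ does not tend to zero.

\appendix
\section{Proofs of main results}
Write $\bt=\bh-\bz$, so that $\MSE=\|\bs{X}\bt\|^2_{\Dh}/n$.
\vs
\noin
\tb{Proof of Lemma 3.1}
\vs
\noin
By Definition 1.1, $Q(\Dh,\bh)=O_n(\bh)\leq O_n(\bz)\leq Q(\Dh,\bz)$. By (\ref{model}), this reads
\[
\frac1n\|\bs{e}-\bs{X}\bt\|_{\Dh}^2+g(\bh)\leq\frac1n\|\bs{e}\|_{\Dh}^2+g(\bz).
\]
Expanding the square and cancelling $\|\bs{e}\|^2_{\Dh}/n$ gives
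\begin{equation}
\MSE\leq\frac2n\,\bs{e}^\top\Dh\bs{X}\bt+g(\bz)-g(\bh). \label{expanded}
\end{equation}
Let $Z$ be any of the $2pL$ variables $\pm\bs{e}^\top D\bs{x}^{(j)}$, where $D\in\D$ and $1\leq j\leq p$ are non-random. By \tb{A0} and $\|D\bs{x}^{(j)}\|_2^2\leq n$, we have $\mathbb{E}\exp(sZ)\leq\exp(ns^2\sigma^2/2)$. Markov's inequality with $s=q_1/(2\sigma^2)$ yields
\[
P\Big(\frac2nZ>q_1\Big)\leq\exp\Big(-\frac{nq_1^2}{8\sigma^2}\Big)=\frac{\delta}{4pL}.
\]
Hence, with probability at least $1-\delta/2$, all $2pL$ variables satisfy $2Z/n\leq q_1$. On this event, whichever element of $\D$ equals $\Dh$, the first term on the right of (\ref{expanded}) is at most $q_1\|\bt\|_1$. \hfill\pend
\vs
\noin
\tb{Proof of Theorem 3.1}
\vs
\noin
Since $\lambda_1\geq q_1$, we have $q_1\|\bt\|_1\leq q_1\|\bz\|_1+q_1\|\bh\|_1\leq q_1\|\bz\|_1+g(\bh)$. So (\ref{basic}) gives $\MSE\leq q_1\|\bz\|_1+g(\bz)$, which is (\ref{prediction}). If $\lambda_1/2=q_1\geq\lambda_2$, this is at most $3q_1\|\bz\|_1+q_1\|\bz\|_1^2$, and (\ref{zuo1}) follows. \hfill\pend
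\vs
\noin
\tb{Proof of Theorem 3.2}
\vs
\noin
As $\bz$ vanishes outside $S_0$, the triangle and Cauchy--Schwarz inequalities give
\[
\|\bz\|_1-\|\bh\|_1\leq\sum_{j\in S_0}|\theta_j|-\sum_{j\notin S_0}|\theta_j|\leq2\sqrt{s_0}\,\|\bt\|_2-\|\bt\|_1 .
\]
Insert this in (\ref{basic}) and use $q_1\leq\lambda/2$ to get
\begin{equation}
0\leq\MSE\leq2\lambda\sqrt{s_0}\,\|\bt\|_2-\frac{\lambda}{2}\|\bt\|_1. \label{cone}
\end{equation}
Thus $\|\bt\|_1^2\leq16s_0\|\bt\|_2^2\leq16k\|\bt\|_2^2$. Since $\Dh\bs{X}$ has incoherence $k$,
\[
\MSE=\bt^\top\frac{(\Dh\bs{X})^\top(\Dh\bs{X})}{n}\,\bt\geq\|\bt\|_2^2-\frac{\|\bt\|_1^2}{32k}\geq\frac12\|\bt\|_2^2 .
\]
This is the first inequality in (\ref{estimation}), and it implies (\ref{zuo2}). Substituting it in (\ref{cone}) gives $\MSE\leq2\lambda\sqrt{2s_0\,\MSE}$, that is, $\MSE\leq8\lambda^2s_0$. \hfill\pend

\end{document}
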